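# PC-MIX: Model-based Reinforcement Learning in Mixtures of Kernelized Nonlinear Regulators and Linear MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernelized Nonlinear Regulators (KNRs) and linear Markov Decision Processes (MDPs) are two standard models in which exploration is provably efficient. The first describes continuous motion with a single outcome, and the second describes random jumps. This work studies systems that do both. At every step, a hidden state-dependent switch selects one of $k$ unknown KNRs or an unknown linear MDP, all built on the same $d$ features. We prove that these systems have polynomial sample complexity for every fixed $k$, using an ordinary planning oracle. No separation, identifiability or reachability condition is needed. We also determine the price of a mode. For a fixed state dimension and a model class of polynomial size, the worst-case regret after $N$ episodes is $\sqrt{d^{k+1}N}$ for large $N$, up to logarithms and factors independent of $d$ and $N$. The main tool is a Stein-type deformation of test functions. It makes the difference between two such models a low-degree polynomial in the features.

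## 1 Introduction

Model-based Reinforcement Learning (RL) fits a model of the dynamics and passes it to a planner. Song and Sun (2021) showed that this loop explores efficiently if the model is fitted on data from all past policies and the planner is given an elliptical reward bonus. Their algorithm, PC-MLP, handles both KNRs and linear MDPs. As they point out, neither model contains the other.

A physical system can need both at once. A grasped object usually follows the hand, but it may slip or be dropped. The first two outcomes move continuously with the state, as in a KNR. The third is a jump, as in a linear MDP. The learner sees the next state without being told which mechanism produced it. This leads to our question: *is exploration still efficient when the two models are mixed?*

Learnability of the components does not settle it. Bandits whose mean is a leaky ReLU of a linear function are easy (Russo and Van Roy, 2013), as are linear bandits. An average of the two can be a ReLU bandit, which needs exponentially many samples (Dong et al., 2021).

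The elliptical bonus also stops being a valid error bound. Let $\phi=(\phi_1,\phi_2)$ range over the simplex. Compare the KNR $\mathcal N(w_1\phi_1+w_2\phi_2,1)$ with the linear MDP $\phi_1\mathcal N(w_1,1)+\phi_2\mathcal N(w_2,1)$. They agree at both vertices, and data from the vertices drive the bonus to zero everywhere. Yet at the midpoint they are nearly disjoint when $|w_1-w_2|$ is large.

This work makes three contributions.

1. We prove a transfer inequality that bounds the distance between two mixtures at a new input by their distances on past inputs (Theorem 1). It yields a planning-oracle algorithm, PC-MIX, with $\sqrt N$ regret (Theorem 2).
2. We show that the resulting factor $d^{k+1}$ is necessary, and that no algorithm is polynomial in $k$ even at constant accuracy (Theorem 3).
3. We remove the model class altogether, so that the jump distributions may be arbitrary (Theorem 4). This setting contains the linear transitions of Jin et al. (2020), which PC-MLP does not cover.

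Section 2 discusses related works and Section 3 defines the setting. Section 4 gives the algorithm, and Sections 5 and 6 state the results. All proofs are in the appendix.

## 2 Related Works

For a single KNR, Kakade et al. (2020) obtained $\sqrt N$ regret with optimistic planning, and Wang and Li (2023) obtained it with a planning oracle. Linear MDPs were analyzed by Yang and Wang (2020) and Jin et al. (2020). Our results do not improve the best rates for either pure model.

Several general theories treat the two models side by side. These include witness rank (Sun et al., 2019), Bilinear Classes (Du et al., 2021), the decision-estimation coefficient (Foster et al., 2021) and optimistic maximum likelihood (Liu et al., 2022; Wang et al., 2024). Each reduces learning to bounding a complexity measure of the class. To our knowledge, no such bound was known for the mixtures studied here. Linear mixture MDPs (Ayoub et al., 2020) are different, since their components are known and only the weights are learned.

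The closest work in spirit is by Kwon et al. (2023), on tabular MDPs with one of $M$ reward functions hidden for a whole episode. They match moments up to order $2M-1$ and prove a lower bound with exponent $\Omega(\sqrt M)$. Moments also control the distance between finite Gaussian mixtures (Wu and Yang, 2020; Doss et al., 2023), which offers a route to $d^{O(k)}$ bounds when there is no linear MDP component. With that component, finitely many moments no longer determine the transition.

Our test functions combine the Ornstein–Uhlenbeck solution of Stein's equation (Barbour, 1990; Götze, 1991) with Kergin interpolation (Kergin, 1980; Micchelli, 1980). The lower bound hides low moments by quadrature, as in Diakonikolas et al. (2017), and reduces to a polynomial bandit of the kind studied by Huang et al. (2021). The likelihood, optimism and covering arguments are standard.

## 3 Preliminaries

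We work with an episodic MDP with state space $\mathbb R^{d_s}$, action space $\mathcal A$, horizon $H$ and fixed initial state $s_0$. The reward $r(s,a)\in[0,1]$ is known and the transition $P^\star$ is not. An episode reveals $H$ transitions. Write $x=(s,a)$ and $P(x)=P(\cdot\mid x)$. Let $J(\pi;r,P)$ be the expected total reward of a Markov policy $\pi$. For a policy class $\Pi$, the regret of playing $\pi_1,\dots,\pi_N$ is

$$\mathrm{Reg}(N)=\mathbb E\sum_{n=1}^N\Big[\max_{\pi\in\Pi}J(\pi;r,P^\star)-J(\pi_n;r,P^\star)\Big].$$

A uniformly chosen iterate has expected suboptimality $\mathrm{Reg}(N)/N$.

**Mixtures of KNRs and linear MDPs.** The learner knows $\sigma>0$ and a feature map $\phi(x)\in\mathbb R^d$ with $\|\phi(x)\|_2\le1$. A *$k$-mode kernel* is a transition

$$P(x)=\langle\mu,\phi(x)\rangle+\sum_{z=1}^k\langle g_z,\phi(x)\rangle\,\mathcal N\big(W_z\phi(x),\sigma^2I\big).\tag{1}$$

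Here $\mu$ is a vector of $d$ signed measures, and each of the $k+1$ terms is a nonnegative measure at every $x$. For known $F,B>0$ we require

$$\|W_z\|_2\le F,\qquad \|\langle\mu,u\rangle\|_1+\sum_z|\langle g_z,u\rangle|\le B\quad\text{whenever }\|u\|_2\le1,$$

where $\|\cdot\|_1$ is the total variation norm.

Linear MDPs are the case $k=0$. KNRs are the case $k=1$, $\mu=0$, once a constant is appended to $\phi$. Modes may cross or coincide, and $\mu$ may have atoms or heavy tails.

**Assumption 1 (Realizability).** $P^\star$ belongs to a known class $\mathcal P$ of $k$-mode kernels, in which $\mu$ ranges over a finite set $\Upsilon$.

If $\mathcal P$ is finite, put $\Gamma=\ln|\mathcal P|$. Otherwise $\Gamma=\ln|\Upsilon|+\widetilde O(kdd_s)$ is the bracketing entropy computed in Appendix A.3.

**Assumption 2 (Planning oracle).** Given a bounded reward $r'$ and a transition $P$, the oracle $\mathrm{OP}(\Pi,r',P)$ returns a maximizer of $J(\pi;r',P)$ over $\Pi$.

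**Additional notations.** Put

$$R=F/\sigma,\qquad \kappa=2(1+2R)^{2k},\qquad \iota=\ln(1+4^{k+1}B^2NH).$$

We use two lifted feature maps. The second depends on the matrices $W_z^\star$ of $P^\star$ and appears only in the analysis:

$$\psi=\phi\otimes(1,\phi)^{\otimes2k},\qquad \psi^\star=\phi\otimes(1,\phi)^{\otimes k}\otimes\bigotimes_{z=1}^k\big(1,W_z^\star\phi/F\big).$$

Their dimensions are $D=d(d+1)^{2k}$ and $D^\star=d(d+1)^k(d_s+1)^k$, and both have norm at most $2^k$. The notation $\widetilde O$ hides factors polynomial in $k$ and in logarithms of $N,H,d,d_s,B,1+R$. As usual, we assume that the maxima below are attained and that maxima and suprema are measurable.

## 4 Algorithm Framework

PC-MIX keeps the three modules of PC-MLP and changes the bonus. It also reuses past trajectories as its sample from the policy cover.

> **Algorithm 1: PC-MIX.** For $n=1,\dots,N$:
> 1. Let $\{(x_i,y_i)\}$ be all transitions collected by $\pi_1,\dots,\pi_{n-1}$.
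> 2. Let $\widehat P_n$ maximize $L_n(P)=\sum_i\ln P(y_i\mid x_i)$ over $\mathcal P$.
> 3. Set $b_n=H\Delta_n/2$, with $\Delta_n$ given by (2) or (3).
> 4. Run $\pi_n=\mathrm{OP}(\Pi,r+b_n,\widehat P_n)$ for one episode.

Densities are taken with respect to Lebesgue measure plus $\sum_{\mu\in\Upsilon}\sum_j|\mu_j|$. Set $\beta=2(\Gamma+\ln N+1)$ and $c=3\kappa\sqrt\beta$.

The *tensor bonus* is explicit. With $\lambda=1/(4B^2D)$ and $\Sigma_n=\lambda I+\sum_i\psi(x_i)\psi(x_i)^\top$, it uses

$$\Delta_n(x)=\min\big\{2,\;c\|\psi(x)\|_{\Sigma_n^{-1}}\big\}.\tag2$$

The *disagreement bonus* is a confidence width in the sense of Russo and Van Roy (2013). With $\mathcal P_n=\{P\in\mathcal P:L_n(P)\ge L_n(\widehat P_n)-\beta\}$, it uses

$$\Delta_n(x)=\sup_{P\in\mathcal P_n}\|P(x)-\widehat P_n(x)\|_1.\tag3$$

Bonus (3) needs an optimization over models at each queried input. Neither bonus needs a joint optimization over models and policies.

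## 5 Analysis

The central result is deterministic and needs no model class.

**Theorem 1 (Transfer inequality).** *Let $P$ and $P^\star$ be $k$-mode kernels. For any inputs $x,x_1,\dots,x_n$, with $\Sigma=I/(4B^2D)+\sum_i\psi(x_i)\psi(x_i)^\top$,*

$$\|P(x)-P^\star(x)\|_1\le\kappa\,\|\psi(x)\|_{\Sigma^{-1}}\Big(1+\sum_i\|P(x_i)-P^\star(x_i)\|_1^2\Big)^{1/2}.$$

*The same holds with $(\psi^\star,D^\star)$ in place of $(\psi,D)$.*

The kernel (1) is not a polynomial in $\phi$, and a polynomial approximation would need a degree that grows with $R$ and the accuracy. Theorem 1 has no approximation error, and its degree depends only on $k$.

The reason is that the test function may vary with the input. Consider one dimension without noise, where the two models have atoms at $t_1,\dots,t_{2k}$. Write a smooth test function as an interpolating polynomial plus $h(y)\prod_z(y-t_z)$. Now let the $t_z$ move with $\phi$, keeping $h$ and the interpolant fixed. The second term continues to vanish on every atom, and it is a polynomial in $\phi$. Its integral against $\langle\mu,\phi\rangle$ is therefore also a polynomial. Lemma 5 carries this out with Gaussian noise, in any dimension, while keeping the test function bounded.

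**Theorem 2 (Upper bound).** *Under Assumptions 1 and 2, PC-MIX with either bonus satisfies*

$$\mathrm{Reg}(N)\le13\,\kappa H^3\sqrt{\beta\iota DN}+H.$$

*With bonus (3), $D$ can be replaced by $D^\star$.*

Thus $\widetilde O\big(\kappa^2H^6(\Gamma+1)\min\{D,D^\star\}/\epsilon^2\big)$ episodes give an $\epsilon$-optimal policy in expectation, whatever the size of $\Pi$. Running the algorithm with $r=0$ gives a reward-free guarantee at the same rate (Appendix A.5).

**Theorem 3 (Lower bounds).** *The following hold with $d_s=1$, $\sigma=1$, $H=2$, $B=4$, finitely many actions, and $\Pi$ the class of all policies.*

*(i) For each $k\ge1$ there is $c_k>0$ with the following property. For all $d\ge65$ and $N\ge d^{(k+1)^2}$, there are features, a reward and a class $\mathcal P$ of $k$-mode kernels, with $F=2$ and $\ln|\mathcal P|=O(k\ln d)$, such that every algorithm has*

$$\max_{P^\star\in\mathcal P}\mathrm{Reg}(N)\ge c_k\sqrt{d^{k+1}N}.$$

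*(ii) For all large $k$, there is a problem with $d=O(k^2)$, $F=O(\sqrt k)$ and $\ln|\mathcal P|=O(k)$ on which guaranteeing expected suboptimality below $1/3$ takes $2^{\Omega(\sqrt k)}$ episodes.*

On the instances of (i), Theorem 2 gives $O_k(\sqrt{d^{k+1}N}\ln N)$. The exponent $k+1$ is therefore exact: each mode multiplies the sample complexity by $d$. Part (ii) rules out any bound that is polynomial in all parameters, including $k$.

## 6 Dropping the Model Class

Jumps are often the part of a system that is hardest to model. The proof of Theorem 1 only needs the two models to agree on deformed value functions. Maximum likelihood can therefore be replaced by a moment fit on those functions, which is described in Appendix C.

**Theorem 4 (Arbitrary jump distributions).** *Let $P^\star$ be any $k$-mode kernel and let $\Pi$ contain all Markov policies. Suppose the planner returns a policy that is optimal from every state. Then a variant of PC-MIX that is given no class $\Upsilon$ satisfies*

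$$\mathrm{Reg}(N)=\widetilde O\Big(\kappa H^3\sqrt{D\,(D^2+Hd+kdd_s)\,N}\Big).$$

This guarantee is statistical. We do not claim that the moment fit can be computed efficiently.

## 7 Conclusion

KNRs and linear MDPs remain learnable when they are mixed by a hidden switch, and in fixed state dimension each additional KNR costs one factor of $d$. The PC-MLP loop still applies, with a bonus built on tensor powers of the features.

Several gaps remain. The explicit bonus gives exponent $2k+1$ rather than $k+1$. We have not shown that the dependence on $H$, $R$, $d_s$ or $\Gamma$ is tight, or that Theorem 4 is. Our modes share a known covariance, and the case of unknown mode-specific covariances is left open.

## References

- Abbasi-Yadkori, Y., Pál, D., and Szepesvári, C. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.
- Ayoub, A., Jia, Z., Szepesvári, C., Wang, M., and Yang, L. Model-based reinforcement learning with value-targeted regression. *ICML*, 2020.
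- Barbour, A. D. Stein's method for diffusion approximations. *Probab. Theory Related Fields*, 1990.
- de Boor, C. Divided differences. *Surveys in Approximation Theory*, 2005.
- Diakonikolas, I., Kane, D., and Stewart, A. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*, 2017.
- Dong, K., Yang, J., and Ma, T. Provable model-based nonlinear bandit and reinforcement learning: Shelve optimism, embrace virtual curvature. *NeurIPS*, 2021.
- Doss, N., Wu, Y., Yang, P., and Zhou, H. Optimal estimation of high-dimensional Gaussian location mixtures. *Ann. Statist.*, 2023.
- Du, S., Kakade, S., Lee, J., Lovett, S., Mahajan, G., Sun, W., and Wang, R. Bilinear classes: A structural framework for provable generalization in RL. *ICML*, 2021.
- Foster, D., Kakade, S., Qian, J., and Rakhlin, A. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.
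- Götze, F. On the rate of convergence in the multivariate CLT. *Ann. Probab.*, 1991.
- Huang, B., Huang, K., Kakade, S., Lee, J., Lei, Q., Wang, R., and Yang, J. Optimal gradient-based algorithms for non-concave bandit optimization. *NeurIPS*, 2021.
- Jin, C., Yang, Z., Wang, Z., and Jordan, M. Provably efficient reinforcement learning with linear function approximation. *COLT*, 2020.
- Kakade, S., Krishnamurthy, A., Lowrey, K., Ohnishi, M., and Sun, W. Information theoretic regret bounds for online nonlinear control. *NeurIPS*, 2020.
- Kergin, P. A natural interpolation of $C^K$ functions. *J. Approx. Theory*, 1980.
- Kwon, J., Efroni, Y., Caramanis, C., and Mannor, S. Reward-mixing MDPs with a few latent contexts are learnable. *ICML*, 2023.
- Liu, Q., Chung, A., Szepesvári, C., and Jin, C. When is partially observable reinforcement learning not scary? *COLT*, 2022.
- Micchelli, C. A. A constructive approach to Kergin interpolation in $\mathbb R^k$. *Rocky Mountain J. Math.*, 1980.
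- Russo, D. and Van Roy, B. Eluder dimension and the sample complexity of optimistic exploration. *NeurIPS*, 2013.
- Song, Y. and Sun, W. PC-MLP: Model-based reinforcement learning with policy cover guided exploration. *ICML*, 2021.
- Sun, W., Jiang, N., Krishnamurthy, A., Agarwal, A., and Langford, J. Model-based RL in contextual decision processes. *COLT*, 2019.
- Wang, L. and Li, P. Exploration in model-based reinforcement learning with randomized reward. arXiv:2301.03142, 2023.
- Wang, Z., Zhou, D., Lui, J., and Sun, W. Model-based RL as a minimalist approach to horizon-free and second-order bounds. arXiv:2408.08994, 2024.
- Wu, Y. and Yang, P. Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.*, 2020.
- Yang, L. and Wang, M. Reinforcement learning in feature space: Matrix bandit, kernels, and regret bound. *ICML*, 2020.

## A Sample Complexity Analysis of PC-MIX

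Throughout the appendix we rescale the state so that $\sigma=1$ and $F=R$. The letter $Z$ denotes a standard Gaussian vector, and $\mathbb B_R$ is the ball of radius $R$ in $\mathbb R^{d_s}$.

### A.1 Deforming a Test Function

**Lemma 5.** *Fix anchors $t=(t_1,\dots,t_m)\in\mathbb B_R^m$ and put $\kappa_m=2(1+2R)^m$. There are linear maps $f\mapsto f_\tau$ on bounded measurable functions, indexed by $\tau\in(\mathbb R^{d_s})^m$, with these properties.*

*(a) $f_\tau(y)$ is affine in each $\tau_z$ separately.*

*(b) If $|f|\le1$ and $\tau\in\mathbb B_R^m$, then $|f_\tau|\le\kappa_m$. Moving each $t_z$ and $\tau_z$ by at most $\eta$ within $\mathbb B_R$ changes $f_\tau$ by at most $2(m+1)\kappa_m\eta$.*

*(c) $f_t(y)=f(y)$ for every $y$.*

*(d) For each $z$, $\mathbb Ef_\tau(\tau_z+Z)$ does not depend on $\tau_z$ and is affine in each other $\tau_{z'}$.*

*Proof.* For $m=0$ take $f_\tau=f$. Otherwise let $T=\sum_z\Lambda_zt_z$, where $\Lambda$ is uniform on the probability simplex. Put $v_z=T-\tau_z$ and $v_I=(v_z)_{z\in I}$. For $0\le\rho<1$ let

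$$f^\rho(y,w)=\mathbb Ef\big(\rho y+(1-\rho)w+\sqrt{1-\rho^2}\,Z\big),$$

which is smooth in $w$. Define

$$f_\tau(y)=f(y)+\sum_{\emptyset\ne I\subseteq[m]}\frac1{(|I|-1)!}\int_0^1\mathbb E_T\Big[\nabla_w^{|I|}f^\rho(y,T)[v_I]\Big]\frac{d\rho}{1-\rho}.\tag4$$

By linearity we may assume $|f|\le1$. Since $(1-\rho)/\sqrt{1-\rho^2}\le\sqrt{1-\rho}$, Lemma 10 gives

$$\big|\nabla_w^jf^\rho(y,w)[u_1,\dots,u_j]\big|\le\sqrt{j!}\,(1-\rho)^{j/2}\prod_i\|u_i\|_2.\tag5$$

So the integrals in (4) converge absolutely, uniformly in $y$, and we may exchange them with expectations.

**(a)** The law of $T$ does not involve $\tau$, and each $v_z$ occurs at most once in each term.

**(b)** We have $\|v_z\|_2\le2R$ and $\int_0^1(1-\rho)^{j/2-1}d\rho=2/j$. By (5), a term with $|I|=j$ is at most $2(2R)^j/\sqrt{j!}$ in absolute value. Summing over $I$ gives $|f_\tau|\le\kappa_m$.

The perturbation moves $T$ by at most $\eta$ and each $v_z$ by at most $2\eta$. By (5) at orders $j+1$ and $j$, the same term changes by at most

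$$\frac{2\eta}{j!}\Big[\sqrt{(j+1)!}\,(2R)^j+2j\sqrt{j!}\,(2R)^{j-1}\Big]\le4\eta\big[(2R)^j+j(2R)^{j-1}\big].$$

The sum over $I$ is at most $4(m+1)(1+2R)^m\eta$.

**(c)** It suffices to prove that every smooth $G$ satisfies

$$\mathbb E_T\sum_{I\ne\emptyset}\frac{\nabla^{|I|}G(T)\big[(T-t_z)_{z\in I}\big]}{(|I|-1)!}=0,\tag6$$

and then to take $G=f^\rho(y,\cdot)$. As $T$ is bounded, we may assume that $G$ has compact support. By Fourier inversion we may then take $G(w)=\chi(\langle\xi,w\rangle)$ with $\chi(u)=e^{\mathrm iu}$.

Put $a_z=\langle\xi,t_z\rangle$ and $p(u)=\prod_z(u-a_z)$. Then

$$\sum_{|I|=j}\prod_{z\in I}(u-a_z)=\frac{p^{(m-j)}(u)}{(m-j)!}.$$

By Leibniz's rule, the sum in (6) equals

$$\sum_{j=1}^m\frac{\chi^{(j)}(u)\,p^{(m-j)}(u)}{(j-1)!\,(m-j)!}=\frac{(\chi'p)^{(m-1)}(u)}{(m-1)!}\qquad\text{at }u=\sum_z\Lambda_za_z.$$

The function $\chi'p$ vanishes at every $a_z$. If the $a_z$ are distinct, Lemma 11 shows that the expectation is zero. The general case follows by continuity in $(a_1,\dots,a_m)$.

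**(d)** Now let $G(y)=\mathbb Ef(y+Z)$. Adding independent Gaussians gives

$$\mathbb Ef^\rho(\tau_z+Z,w)=G(\rho\tau_z+(1-\rho)w).$$

Condition on $T$ and put $A_I(\rho)=\nabla^{|I|}G(T-\rho v_z)[v_I]$. Then (4) gives

$$\mathbb Ef_\tau(\tau_z+Z)=\mathbb E_T\Big[A_\emptyset(1)+\sum_{I\ne\emptyset}\int_0^1\frac{(1-\rho)^{|I|-1}}{(|I|-1)!}A_I(\rho)\,d\rho\Big].$$

For $z\notin I$ we have $A_{I\cup\{z\}}=-A_I'$, so we pair $I$ with $I\cup\{z\}$. For $I=\emptyset$ the pair contributes $A_\emptyset(1)-\int_0^1A_\emptyset'=A_\emptyset(0)$. For $|I|=j\ge1$ it contributes

$$-\int_0^1\frac d{d\rho}\Big[\frac{(1-\rho)^j}{j!}A_I(\rho)\Big]d\rho=\frac{A_I(0)}{j!}.$$

Therefore

$$\mathbb Ef_\tau(\tau_z+Z)=\sum_{I\not\ni z}\frac{\mathbb E_T\,\nabla^{|I|}G(T)[v_I]}{|I|!}.$$

The right side does not contain $\tau_z$ and is affine in each other $\tau_{z'}$. ∎

### A.2 The Transfer Inequality

Let $P,P^\star$ be $k$-mode kernels and put $m=2k$. List their matrices and signed gates as

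$$(W_1,\dots,W_m)=(W_1,\dots,W_k,W_1^\star,\dots,W_k^\star),\qquad(\bar g_1,\dots,\bar g_m)=(g_1,\dots,g_k,-g_1^\star,\dots,-g_k^\star).$$

Write $\tau(x')=(W_z\phi(x'))_{z\le m}$.

**Lemma 6.** *Fix $x$ and $|f|\le1$, and apply Lemma 5 with anchors $t=\tau(x)$. There is $\alpha\in\mathbb R^D$ with $\|\alpha\|_2^2\le4B^2D\kappa^2$ such that*

$$\int f_{\tau(x')}\,d\big(P(x')-P^\star(x')\big)=\langle\alpha,\psi(x')\rangle\qquad\text{for all }x'.$$

*The same holds for $(\psi^\star,D^\star)$.*

*Proof.* Define

$$Q(u,\tau)=\int f_\tau\,d\langle\mu-\mu^\star,u\rangle+\sum_{z=1}^m\langle\bar g_z,u\rangle\,\mathbb Ef_\tau(\tau_z+Z).$$

The integral in the lemma is $Q(\phi(x'),\tau(x'))$. By Lemma 5(a) and (d), $Q$ is linear in $u$ and affine in each $\tau_z$. Substituting $\tau_z=W_zu_z$, we can therefore write

$$Q=\langle\alpha,\;u\otimes(1,u_1)\otimes\dots\otimes(1,u_m)\rangle.$$

By Lemma 5(b), $|Q|\le2B\kappa$ when $u$ and all $u_z$ lie in unit balls. Each coefficient of an affine function $h$ is either $h(0)$ or $(h(e_j)-h(-e_j))/2$. Applying this in each variable gives $\|\alpha\|_\infty\le2B\kappa$. Now set $u=u_z=\phi(x')$.

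For $\psi^\star$, substitute $\tau_z=Ru_z$ with $u_z\in\mathbb R^{d_s}$ when $z>k$, and evaluate at $u_z=W_z\phi(x')/R$. ∎

*Proof of Theorem 1.* Take $|f|\le1$ and $\alpha$ from Lemma 6. By Lemma 5(b), $|\langle\alpha,\psi(x_i)\rangle|\le\kappa\|P(x_i)-P^\star(x_i)\|_1$. Hence

$$\|\alpha\|_\Sigma^2\le\kappa^2\Big(1+\sum_i\|P(x_i)-P^\star(x_i)\|_1^2\Big).$$

By Lemma 5(c),

$$\int f\,d\big(P(x)-P^\star(x)\big)=\langle\alpha,\psi(x)\rangle\le\|\alpha\|_\Sigma\|\psi(x)\|_{\Sigma^{-1}}.$$

Take the supremum over $f$. The proof for $\psi^\star$ is identical. ∎

### A.3 Model Learning from MLE

We follow the usual bracketing argument (see Liu et al., 2022). Put $\eta=(NH)^{-2}$. We need a family $\mathcal U$ of at most $e^\Gamma$ nonnegative kernels, each of mass at most $1+\eta$, such that every $P\in\mathcal P$ satisfies $P\le U$ for some $U\in\mathcal U$. If $\mathcal P$ is finite, take $\mathcal U=\mathcal P$.

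Otherwise let $\delta=\eta/(2k+4d_s)$. For $\|v\|_2\le\delta$ we have $\|y-v\|_2^2\ge(1-\delta)\|y\|_2^2-\delta$, so

$$\mathcal N(t+v,I)\le e^{2\delta d_s}\mathcal N\big(t,I/(1-\delta)\big).$$

For each $\mu\in\Upsilon$, choose a $\delta$-net among the parameters $(g_z,W_z)_z$ that occur with $\mu$ in $\mathcal P$. To each net point assign

$$U=\langle\mu,\phi\rangle+e^{2\delta d_s}\sum_z\big(\langle g_z,\phi\rangle+\delta\big)\,\mathcal N\big(W_z\phi,I/(1-\delta)\big).$$

This kernel dominates the models near the net point, and its mass is at most $(1+k\delta)e^{2\delta d_s}\le1+\eta$. Counting net points gives $\Gamma=\ln|\Upsilon|+\widetilde O(kdd_s)$.

**Lemma 7.** *For each $n$, with probability at least $1-1/N$, we have $P^\star\in\mathcal P_n$, and every $P\in\mathcal P_n$ satisfies $\sum_i\|P(x_i)-P^\star(x_i)\|_1^2\le8\beta$.*

*Proof.* Let $A_U(x)=\int\sqrt{U(x)P^\star(x)}$. Since $Ae^{1-A}\le1$, the products

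$$\prod_i\sqrt{U(y_i\mid x_i)/P^\star(y_i\mid x_i)}\;e^{1-A_U(x_i)}$$

form a nonnegative supermartingale starting at one. By Markov's inequality and a union bound, with probability at least $1-1/N$ the product is at most $Ne^\Gamma$ for every $U\in\mathcal U$.

If $P\le U$, Cauchy–Schwarz gives $A_U\le A_P+\sqrt\eta$. Also $1-A_P\ge\|P-P^\star\|_1^2/8$. There are at most $NH$ samples, so taking logarithms yields, for all $P\in\mathcal P$,

$$\sum_i\|P(x_i)-P^\star(x_i)\|_1^2\le4\big(L_n(P^\star)-L_n(P)+\beta\big).$$

Taking $P=\widehat P_n$ shows that $P^\star\in\mathcal P_n$. For $P\in\mathcal P_n$ the right side is at most $8\beta$. ∎

Call this event $\mathcal E_n$. It is determined before episode $n$. On $\mathcal E_n$, Theorem 1 gives $\|P(x)-P^\star(x)\|_1\le c\|\psi(x)\|_{\Sigma_n^{-1}}$ for all $P\in\mathcal P_n$. So both bonuses satisfy

$$\|\widehat P_n(x)-P^\star(x)\|_1\le\Delta_n(x)\le2c\min\{1,\|\psi(x)\|_{\Sigma_n^{-1}}\}.\tag7$$

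For bonus (3), the same holds with $\psi^\star$ and its covariance matrix.

### A.4 Optimism

**Lemma 8.** *On $\mathcal E_n$, every policy $\pi$ and every reward $r'$ with values in $[0,1]$ satisfy*

$$|J(\pi;r',\widehat P_n)-J(\pi;r',P^\star)|\le J(\pi;b_n,\widehat P_n).$$

*In particular, $\max_{\pi\in\Pi}J(\pi;r,P^\star)\le J(\pi_n;r+b_n,\widehat P_n)$.*

*Proof.* Apply Lemma 12 along trajectories of $\widehat P_n$. The value functions under $P^\star$ lie in $[0,H]$. By (7), each one-step error is at most $H\Delta_n/2=b_n$. The second claim follows from the optimality of $\pi_n$. ∎

### A.5 Regret Upper Bound

*Proof of Theorem 2.* Let $x_{n,h}$ be the input at step $h$ of episode $n$, and let $\mathbb E_n$ condition on the earlier episodes. Since $0\le b_n\le H$, the value functions for $(r+b_n,\widehat P_n)$ lie in $[0,H(H+1)]$. Apply Lemma 12 along trajectories of $P^\star$. On $\mathcal E_n$, (7) gives

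$$\begin{aligned}J(\pi_n;r+b_n,\widehat P_n)-J(\pi_n;r,P^\star)&\le\frac{H(H+2)}2\,\mathbb E_n\sum_h\Delta_n(x_{n,h})\\&\le3cH^2\,\mathbb E_n\sum_h\min\{1,\|\psi(x_{n,h})\|_{\Sigma_n^{-1}}\}.\end{aligned}\tag8$$

By Lemma 8, the left side bounds the regret of episode $n$. The complements of the events $\mathcal E_n$ contribute at most $H$ in total. Summing with Lemma 13,

$$\mathrm{Reg}(N)\le3cH^3\sqrt{2ND\iota}+H\le13\kappa H^3\sqrt{\beta\iota DN}+H.$$

For bonus (3), repeat the argument with $\psi^\star$. ∎

If $r=0$, Lemma 8 shows that the left side of (8) also bounds

$$\sup_{r'}\sup_{\pi\in\Pi}|J(\pi;r',\widehat P_n)-J(\pi;r',P^\star)|.$$

For a uniformly chosen $n$, the expectation of this quantity is therefore at most the bound of Theorem 2 divided by $N$. This is the reward-free guarantee.

## B Lower Bounds

### B.1 The Construction

For every $j\ge0$ there is a probability measure $Q_j$ on $[0,1]$ with two properties:

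- It is supported on $0$ and at most $\lceil j/2\rceil$ other points.
- It matches the moments of the uniform law through order $j$, but not at order $j+1$.

For odd $j$ this is the Gauss–Legendre rule. For even $j$ it is the Gauss–Radau rule with fixed node $0$.

Fix $L>0$ and orders $i,j$. For $w\in[0,1]$, let $K_w$ be the law of $X+Z$, where $Z$ is independent of

$$X=\begin{cases}Lw\xi,\quad\xi\sim Q_i,&\text{with probability }w,\\L\big(1-(1-w)\xi\big),\quad\xi\sim Q_j,&\text{with probability }1-w.\end{cases}$$

If both rules were replaced by the uniform law, $X$ would be uniform on $[0,L]$ for every $w$. Let $K$ be the law of $X+Z$ in that case. Only the quadrature errors carry information about $w$.

Take $\mathcal A=\{\pm\ell^{-1/2}\}^\ell$ and $\phi(s,a)=(1,a\otimes a)/\sqrt2$, padded with zeros to dimension $d\ge\ell^2+1$. For $\theta\in\mathcal A$, define

$$P_\theta(s,a)=K_w,\qquad w=\langle\theta,a\rangle^2.$$

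All weights and means are affine in $w$, hence linear in $\phi$. A node $\xi=0$ contributes one of the fixed laws $\mathcal N(0,1)$ and $\mathcal N(L,1)$, so it belongs to the linear MDP component. Thus $P_\theta$ has $\lceil i/2\rceil+\lceil j/2\rceil$ modes.

Each matrix has norm at most $\sqrt2L$. At a unit vector $(u_0,u')$, the weights have total absolute value at most $\sqrt2(|u_0|+2\|u'\|_2)<4$, so $B=4$ is valid.

The reward will depend only on the state. Since $H=2$, only the first action affects the return, and $N$ episodes give $2N$ adaptively chosen samples. Let $\widehat a$ be a draw of the first action of the output policy. We draw $\theta$ from a prior and compare with a *reference run*, in which every next state has law $K$. In the reference run, all actions and $\widehat a$ are independent of $\theta$.

### B.2 Proof of Theorem 3(i)

Take $i=k-1$ and $j=k$, which gives $k$ modes. Take $\ell=\lfloor\sqrt{d-1}\rfloor$, so that $\ell\ge8$ and $\ell^2\ge d/2$. Choose $L$ by

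$$L^{2k}=\delta_kd^{k+1}/N,$$

where $\delta_k\le1$ is a small positive constant. The condition on $N$ gives $L^2\le\delta_k^{1/k}d^{-(k+1)}$. The other constants below depend only on $k$, and not on $\delta_k$.

The moments of $X$ below order $k$ equal those of the uniform law on $[0,L]$. The $k$th moment differs by $e_kL^kw^{k+1}$, with $e_k\ne0$. Let $\gamma$ be the standard normal density and $\mathrm{He}_k$ the $k$th Hermite polynomial. Taylor expansion of $\gamma(y-X)$ in $X\in[0,1]$ gives

$$K_w(y)-K(y)=\gamma(y)\Big[\frac{e_k}{k!}L^kw^{k+1}\mathrm{He}_k(y)+O_k\big(L^{k+1}(1+|y|)^{k+1}e^{|y|}\big)\Big].\tag9$$

Also $K_w(y)\ge e^{-|y|-1/2}\gamma(y)$. Hence

$$\mathrm{KL}(K\|K_w)\le\int\frac{(K-K_w)^2}{K_w}\le C_kL^{2k}\big(w^{2k+2}+L^2\big).\tag{10}$$

Let $r(s)=\mathbf 1\{e_k\mathrm{He}_k(s)>0\}$. By (9), for some $a_k>0$,

$$\int r\,d(K_w-K)=a_kL^kw^{k+1}+O_k(L^{k+1}).$$

The action $a=\theta$ has $w=1$. So, for small $\delta_k$, every action with $w\le1/2$ is suboptimal by at least $a_kL^k/2$.

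For uniform $\theta$ and any fixed $a$, the product $\langle\theta,a\rangle$ is an average of $\ell$ independent signs. Thus

$$\mathbb Ew=1/\ell,\qquad\mathbb Ew^{2k+2}\le(4k+3)!!\,\ell^{-(2k+2)}=O_k(d^{-(k+1)}).$$

By Carathéodory's theorem, some prior supported on at most $(\ell+1)^{4k+4}$ points has the same moments through order $4k+4$. Use this prior, and let $\mathcal P$ consist of the $P_\theta$ in its support.

By the chain rule and (10), the KL divergence from the reference run to the run under $P_\theta$, averaged over $\theta$, is $O_k(NL^{2k}d^{-(k+1)})=O_k(\delta_k)$. Choose $\delta_k$ so that this is at most $1/8$. By Pinsker's inequality, the probabilities of any event in the two runs differ by at most $1/4$ on average.

In the reference run, $\Pr(\langle\theta,\widehat a\rangle^2>1/2)\le2/\ell\le1/4$. In the true run, therefore, $\langle\theta,\widehat a\rangle^2\le1/2$ with probability at least $1/2$. The expected suboptimality of the output is at least

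$$\frac{a_kL^k}4=\frac{a_k\sqrt{\delta_k}}4\sqrt{\frac{d^{k+1}}N}.$$

Taking the output to be a uniformly chosen iterate proves the regret bound. ∎

### B.3 Proof of Theorem 3(ii)

For an integer $q\ge5$, take

$$L=40q,\qquad i=2q-1,\qquad j=6L^2-1,\qquad\ell=4Lq,\qquad d=\ell^2+1.$$

There are $q+3L^2$ modes. Choose the largest $q$ for which this is at most $k$, and add modes of weight zero. Then $q=\Theta(\sqrt k)$. Let $\theta$ be uniform on $\mathcal A$, and let $\mathcal P$ contain all $P_\theta$.

If $|f|\le1$, then $G(y)=\mathbb Ef(y+Z)$ satisfies $|G^{(p)}|\le\sqrt{p!}$ by Lemma 10. Consider a rule that is exact through order $p-1$ on an interval of length $L'$. By Taylor's theorem, it computes the average of $G$ with error at most $2(L')^p/\sqrt{p!}$. Using $p!\ge(p/e)^p$, we obtain

$$\|K_w-K\|_1\le2(Lw)^{2q}+2(e/6)^{3L^2}.$$

This is at most $4\cdot2^{-q}$ when $w\le1/(2L)$. For any fixed action, Hoeffding's inequality gives $\Pr(w>1/(2L))\le2e^{-q}$. Hence $\mathbb E_\theta\|K_w-K\|_1\le8\cdot2^{-q}$.

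Couple the two runs one transition at a time. They differ with probability at most $8N2^{-q}$, which is at most $1/4$ when $N\le2^{q-5}$. In that case the true run has $\langle\theta,\widehat a\rangle^2\le1/(2L)$ with probability at least $1/2$.

At $w=1$, the variable $X$ has $q$ atoms. Let $r$ be the indicator of the points within distance $2$ of these atoms. Then $\int r\,dK_1\ge0.95$. The density of $K$ is at most $1/L$, so $\int r\,dK\le4q/L=0.1$. For $w\le1/(2L)$ it follows that $\int r\,dK_w\le0.1+2\cdot2^{-q}<0.2$. The expected suboptimality is therefore at least $0.75/2>1/3$. ∎

## C Analysis without a Model Class

### C.1 Test Functions

Put $M=2H^2$. Let $\mathcal V$ contain the optimal value functions, at all steps, of all MDPs with a $k$-mode kernel and a reward of the form

$$r+\min\{H,\|A\psi\|_2\},\qquad A\in\mathbb R^{D\times D},\quad\|A\|_2\le N/\sqrt\lambda.$$

These functions take values in $[0,M]$. Let $\mathcal T$ contain all functions $\zeta(x,y)=V_{\tau(x)}(y)$ produced by Lemma 5, where $V\in\mathcal V$, the anchors range over $\mathbb B_R^{2k}$, and $\tau(x)=(W_z\phi(x))_{z\le2k}$ for arbitrary matrices of norm at most $R$.

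We cover these classes as in Jin et al. (2020). The Bellman recursion is

$$V_h(s)=\max_a\Big[r+\min\{H,\|A\psi\|_2\}+\langle\theta_h,\phi\rangle+\sum_z\langle g_z,\phi\rangle\,\mathbb EV_{h+1}(W_z\phi+Z)\Big].$$

It involves $\mu$ only through the vectors $\theta_h=\int V_{h+1}d\mu$, which have norm at most $BM$.

Suppose two such MDPs have each of $A,g_z,W_z,\theta_h$ within $\delta$ of each other. The gates are nonnegative and sum to at most one, and Lemma 10 controls the change in the means. So each Bellman step increases the sup-norm distance between their values by at most $\delta(2^k+1+kM+M)$.

Together with linearity and Lemma 5(b), this shows that $\mathcal T$ has a sup-norm $1/(NH)$-net whose log-cardinality is at most

$$\Gamma'=\widetilde O(D^2+Hd+kdd_s).$$

### C.2 Model Learning from Moments

Write $P\zeta(x)=\int\zeta(x,y)P(dy\mid x)$, and set

$$c_0=\kappa M\sqrt{D\iota+2\Gamma'+2\ln N}+2,\qquad c_1=2c_0+\kappa M.$$

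The variant of PC-MIX lets $\widehat P_n$ be any $k$-mode kernel $P$ satisfying

$$\sup_{\zeta\in\mathcal T}\Big\|\sum_i\psi(x_i)\big(\zeta(x_i,y_i)-P\zeta(x_i)\big)\Big\|_{\Sigma_n^{-1}}\le c_0,\tag{11}$$

or an arbitrary $k$-mode kernel if there is none. Its bonus is $b_n=\min\{H,c_1\|\psi\|_{\Sigma_n^{-1}}\}$.

**Lemma 9.** *For each $n$, with probability at least $1-1/N$, all $x$ and all $V\in\mathcal V$ satisfy*

$$\Big|\int V\,d\big(\widehat P_n(x)-P^\star(x)\big)\Big|\le c_1\|\psi(x)\|_{\Sigma_n^{-1}}.$$

*Proof.* For fixed $\zeta$, the residuals under $P^\star$ are conditionally centered and $\kappa M$-sub-Gaussian. Apply Lemma 14 to each point of the net with failure probability $e^{-\Gamma'}/N$. The log-determinant term is at most $D\iota$ by Lemma 13.

Passing from the net to all of $\mathcal T$ changes each residual by some $\varepsilon_i$ with $|\varepsilon_i|\le2/(NH)$. This adds at most $\|\sum_i\psi(x_i)\varepsilon_i\|_{\Sigma_n^{-1}}\le\|\varepsilon\|_2\le2$. So, with probability at least $1-1/N$, the kernel $P^\star$ satisfies (11), and then so does $\widehat P_n$.

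Fix $x$ and $V$. Lemma 6, applied to $V/M$, gives $\zeta\in\mathcal T$ and $\alpha$ with

$$\zeta(x,\cdot)=V,\qquad\widehat P_n\zeta-P^\star\zeta=\langle\alpha,\psi\rangle,\qquad\sqrt\lambda\|\alpha\|_2\le\kappa M.$$

The triangle inequality and the two instances of (11) give $\|(\Sigma_n-\lambda I)\alpha\|_{\Sigma_n^{-1}}\le2c_0$. Hence $\|\alpha\|_{\Sigma_n}\le2c_0+\sqrt\lambda\|\alpha\|_2\le c_1$. Cauchy–Schwarz finishes the proof. ∎

### C.3 Proof of Theorem 4

If $c_1>N$, then $\mathrm{Reg}(N)\le NH\le c_1H$, which is within the claimed bound. Otherwise both $A=0$ and $A=c_1\Sigma_n^{-1/2}$ are admissible. So $\mathcal V$ contains the true optimal value functions, as well as the value functions of $\pi_n$ under $(r+b_n,\widehat P_n)$.

Work on the event of Lemma 9. The one-step error on a true optimal value function is at most $\min\{H,c_1\|\psi\|_{\Sigma_n^{-1}}\}=b_n$. Lemma 12, applied to the true optimal policy, then gives

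$$\max_\pi J(\pi;r,P^\star)\le J(\pi_n;r+b_n,\widehat P_n).$$

Apply Lemma 12 again, to $\pi_n$ along trajectories of $P^\star$. Since $c_1\ge M\ge H$, the regret of episode $n$ is at most

$$2c_1\,\mathbb E_n\sum_h\min\{1,\|\psi(x_{n,h})\|_{\Sigma_n^{-1}}\}.$$

Lemma 13 gives $\mathrm{Reg}(N)\le2c_1H\sqrt{2ND\iota}+H$, which is the claimed bound. ∎

## D Auxiliary Lemmas

**Lemma 10 (Gaussian smoothing).** *If $|f|\le1$, then $G(y)=\mathbb Ef(y+Z)$ is smooth, and $|\nabla^jG(y)[u_1,\dots,u_j]|\le\sqrt{j!}\prod_i\|u_i\|_2$.*

*Proof.* Differentiating the Gaussian density writes the derivative as $\mathbb E[f(y+Z)Y]$, where $Y$ is the Wick product of the variables $\langle u_i,Z\rangle$. Its second moment is the permanent of the Gram matrix of the $u_i$, which is at most $j!\prod_i\|u_i\|_2^2$. Apply Cauchy–Schwarz. ∎

**Lemma 11 (Hermite–Genocchi formula; see de Boor, 2005).** *Let $h$ be smooth, let $a_1,\dots,a_m$ be distinct reals, and let $\Lambda$ be uniform on the probability simplex. Then*

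$$\frac{\mathbb E\,h^{(m-1)}\big(\sum_z\Lambda_za_z\big)}{(m-1)!}=\sum_z\frac{h(a_z)}{\prod_{z'\ne z}(a_z-a_{z'})}.$$

**Lemma 12 (Simulation lemma).** *If $V_h$ are the value functions of $\pi$ under $(r_2,P_2)$, then*

$$J(\pi;r_1,P_1)-J(\pi;r_2,P_2)=\sum_{h=0}^{H-1}\mathbb E_{\pi,P_1}\Big[(r_1-r_2)(x_h)+\int V_{h+1}\,d\big(P_1(x_h)-P_2(x_h)\big)\Big].$$

*Proof.* Telescope $V_h(s_h)$ along a trajectory of $P_1$ and use the Bellman equation. ∎

**Lemma 13 (Elliptical potential).** *For either lifted feature map, with its own dimension in place of $D$, we have $\ln\det(\Sigma_{N+1}/\lambda)\le D\iota$ and*

$$\sum_{n=1}^N\sum_h\min\{1,\|\psi(x_{n,h})\|_{\Sigma_n^{-1}}\}\le H\sqrt{2ND\iota}.$$

*Proof.* The AM–GM inequality gives $\ln\det(\Sigma_{N+1}/\lambda)\le D\ln(1+4^kNH/(\lambda D))=D\iota$.

Let $Y_n=\sum_h\|\psi(x_{n,h})\|^2_{\Sigma_n^{-1}}$. The inner sum is at most $H\sqrt{\min\{1,Y_n\}}$. Also $\det\Sigma_{n+1}\ge(1+Y_n)\det\Sigma_n$ and $\min\{1,Y_n\}\le2\ln(1+Y_n)$. Hence $\sum_n\min\{1,Y_n\}\le2D\iota$, and Cauchy–Schwarz gives the claim. ∎

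**Lemma 14 (Abbasi-Yadkori et al., 2011, Theorem 1).** *Let $\psi_i$ be predictable vectors, and let $\varepsilon_i$ be conditionally centered and $S$-sub-Gaussian. With probability at least $1-\delta$, for all $n$, writing $\Sigma=\lambda I+\sum_{i\le n}\psi_i\psi_i^\top$,*

$$\Big\|\sum_{i\le n}\psi_i\varepsilon_i\Big\|_{\Sigma^{-1}}^2\le S^2\big(\ln\det(\Sigma/\lambda)+2\ln(1/\delta)\big).$$
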